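# Making an unknown censoring law known in a censored regression model, with applications

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a lifetime followed over a bounded period and censored with an unknown, bounded hazard that depends on covariates. We assume that this hazard lies within Hellinger distance $o(n^{-1/2})$ of a bounded hazard in a known linear space whose maximal leverage is $o(n/\log^4 n)$. For regular designs, the maximal leverage is of the order of the dimension of the space. We construct a randomized procedure that sets aside $o(n)$ records and censors $o_P(n)$ others earlier than they were. Up to an error that vanishes in total variation, it returns an i.i.d. censored sample with the same law of covariates and lifetime, and with a *known* censoring hazard. Guarantees proved for a known censoring law thus become available when it is unknown. We deduce a uniform central limit theorem for the joint distribution over Donsker classes, and we extract an i.i.d. uncensored sample of size proportional to $n$. The dimension condition is optimal up to its logarithmic factor: if the censoring depends on one unknown binary covariate among $p$, the reduction is possible for $p=o(n/\log^4 n)$ and impossible for $p/n\to\infty$.

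**Key words:** Right censoring; Multivariate distribution; Additive hazards; Comparison of experiments; Exact simulation.

## 1 Introduction

When a response $Y$ is right-censored, the joint law $F$ of $Y$ and of the covariates $X$ is usually estimated by weighting each uncensored observation by the inverse of its probability of being uncensored. If the censoring law were known, this would be an unbiased average of i.i.d. terms, and ordinary empirical process theory would apply. In practice the weights are estimated. Stute (1993, 1996) uses the estimator of Kaplan and Meier (1958). Lopez (2009) lets the censoring depend on a known real function of the covariates and uses the conditional estimator of Beran (1981). Building on Du and Akritas (2002), he writes the result as the ideal average, plus an i.i.d. correction, plus a remainder.

Such representations deal with one family of statistics at a time. Each new procedure calls for a new bound on the remainder, and each new censoring model for a new representation. Nor is the gap between known and unknown censoring only technical. Robins and Ritov (1997) showed that known weights permit uniformly valid inference in models where unknown weights do not.

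The main contribution of this paper is to close the gap at the level of the data, for all censoring hazards that are well approximated by a linear space of dimension almost $n$. We add a small amount of artificial censoring, in such a way that the total censoring has a known hazard $\lambda^*$ and the records remain independent. Theorem 3.1 states this in total variation, so it applies to all statistics at once. It requires a bounded follow-up, a bounded hazard and a bound on the leverages. It requires no smoothness of $F$, and the covariates may be high-dimensional or time-dependent.

The proof rests on two constructions. The first is a randomized estimator of the censoring parameter whose whole law is Gaussian, with the correct mean and a known covariance, up to $O(1/n)$ in total variation (Theorem 3.2). The second is a feedback rule that uses this estimator to fill the gap between the true hazard and $\lambda^*$. After each record, the rule updates the estimator so that it is again Gaussian and independent of all the records released (Lemma 3.4).

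Theorem 3.6 is a converse. It shows that the conditions on the dimension and on the approximation error are essentially the best possible, and that small entropy of the censoring model cannot replace them.

Section 2 describes the model and the procedure, and Section 3 gives their properties. Applications are in Section 4. The two longest proofs are in Section 6.

## 2 Model and procedure

### 2.1 Model and description of the method

Let $(X,Y)$ have law $F$, where $X$ takes values in a standard Borel space and $Y\in(0,1]$. A lifetime studied up to a horizon $\tau$ is brought to this form by considering $(Y\wedge\tau)/\tau$. The censoring variable $C$ satisfies

$$\mathbb P(C>t\mid X,Y)=e^{-\Lambda(t,X)},\qquad \Lambda(t,x)=\int_0^t\lambda(s,x)\,ds,\qquad t\le Y. \tag{2.1}$$

We observe $n$ independent copies of the record $O=(X,T,\delta)$, where $T=Y\wedge C$ and $\delta=\mathbf 1_{Y\le C}$. The law of $O$ is denoted by $P_{F,\lambda}$.

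We are given a measurable function $v(t,x)\in\mathbb R^k$ and a bound $B\ge1$ on the hazard. The working model is the additive one, $\lambda_\theta=\theta'v$, as in Aalen (1980) and Lin and Ying (1994). We write $v_t=v(t,X)$, and similarly for other functions of $(t,X)$. Fix $\varepsilon\in(0,1/2)$ and let $m=n-\lfloor\varepsilon n\rfloor$.

**Step 1: a Gaussian estimator.** From the first $\lfloor\varepsilon n\rfloor$ records, compute the positive definite matrix $\Gamma$ and the vector $\hat\theta$ defined in Section 6.1. Draw $G\sim\mathcal N(0,\Gamma/2)$, and put $\tilde\theta=\hat\theta-G$ and $Z=\hat\theta+G$.

**Step 2: the new hazard.** Set

$$\lambda^*(t,x)=\varepsilon+\min\{B,(\tilde\theta'v(t,x))_+\},\qquad \Lambda^*(t,x)=\int_0^t\lambda^*(s,x)\,ds. \tag{2.2}$$

**Step 3: additional censoring.** Treat the remaining $m$ records one after the other. Given the current state $Z$ and a record $(X,T,\delta)$, let

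$$Z_t=Z-\Gamma\int_0^t v_s\,ds .$$

Draw a time $C'$ with hazard $(\lambda^*_t-v_t'Z_t)_+$ on $[0,T]$, with $C'=\infty$ if no event occurs. Release the record

$$O^*=(X,T^*,\delta^*),\qquad T^*=T\wedge C',\qquad \delta^*=\delta\,\mathbf 1_{C'>T}.$$

Then draw a standard exponential variable $\mathcal E$ and replace $Z$ by

$$Z^+=Z_{T^*}+(1-\delta^*)\,\mathcal E\,\frac{\Gamma v_{T^*}}{\lambda^*_{T^*}}. \tag{2.3}$$

The output consists of $\lambda^*$ and $O_1^*,\dots,O_m^*$. Our results concern statistics computed from this output alone. In particular, one must not use the states, or the knowledge of which censorings were artificial.

### 2.2 Comparison with other approaches

The obvious method is to add censoring at the rate $\lambda^*-v'\hat\theta$ with a fixed estimate $\hat\theta$. The total hazard is then $\lambda^*+v'(\theta-\hat\theta)$. The squared error is typically of order $k/n$ per record, hence of order $k$ for the sample, and it does not vanish even for $k=1$. Rejection sampling with estimated weights meets the same difficulty. The update (2.3) removes it.

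Several authors have transformed data in order to reuse existing procedures. Thams, Saengkyongam, Pfister and Peters (2021) correct a distribution shift by drawing a resample of size $o(\sqrt n)$, and also consider rejection sampling. Rindt, Sejdinovic and Steinsaltz (2019) turn censored data into uncensored data by optimal transport. They prove that an independence test then keeps its level when the censoring does not depend on the covariates. Related simulation problems are the Bernoulli factory (Keane and O'Brien, 1994), sampling correctors (Canonne, Gouleakis and Rubinfeld, 2015) and sample amplification (Axelrod et al., 2022). We know of no earlier reduction from unknown to known covariate-dependent censoring that holds in total variation and keeps $n-o(n)$ records.

Some of our tools have a history:

- The conclusion of Lemma 3.4 has the form of the output theorem of Burke (1956) for queues.
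- Exact invariance under subsampling is a feature of piecewise deterministic samplers (Bierkens, Fearnhead and Roberts, 2019).
- Lemma 3.3 uses the Poisson product estimator of an exponential, for which see Beskos et al. (2006).
- Nearly positive signed kernels, Gaussian cloning and the completion of a covariance by independent noise appear in reductions between statistical models. See Ma and Wu (2015), Brennan and Bresler (2020), and Lou, Bresler and Pananjady (2024). The last paper also inverts exponential noise by a differential operator.

### 2.3 Other observation schemes

The procedure reads $v(t,X)$ only for $t\le T$. Thus $X$ may be a covariate path observed until $T$, provided that $v(t,X)$ and $\lambda(t,X)$ depend only on its past. Then (2.1) is the usual condition of coarsening at random (van der Laan and Robins, 2003).

Our reduction also applies under conditions (2.16)–(2.17) of Lopez (2009), when $v$ and $\lambda$ depend on $x$ only through his index $g(x)$. One keeps only $g(X)$ in the censored records. The reduced record then has the same law as under (2.1).

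## 3 Properties of the procedure

We write $\|\cdot\|_{TV}$ for the total variation distance, with values in $[0,1]$. The Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$. The letter $c_B$ denotes a finite constant that depends only on $B$ and may change from line to line.

### 3.1 Assumptions

**Assumption 1** *The matrix $\Sigma_F=E\int_0^Yv_tv_t'\,dt$ is finite and invertible, and $v(t,x)'\Sigma_F^{-1}v(t,x)\le K$ for all $(t,x)$.*

The maximal leverage $K$ does not depend on the choice of basis, and $k\le K$. This is our only assumption on $F$.

**Assumption 2** *We have $0\le\lambda\le B$. There is $\theta\in\mathbb R^k$ such that $0\le\lambda_\theta\le B$ and*

$$E\int_0^Y\Big(\sqrt{\lambda(t,X)}-\sqrt{\lambda_\theta(t,X)}\Big)^2dt\le\alpha^2 .$$

**Assumption 3** *We have $n\ge3$ and $K\log^4n\le c_0\,\varepsilon^3n$, where $c_0>0$ is a small enough constant depending only on $B$.*

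If $K=o(n/\log^4n)$, Assumption 3 holds for large $n$ with some $\varepsilon\to0$. Here are some models in which one can also achieve $\sqrt n\,\alpha\to0$.

*Many covariates.* Let $\lambda=\theta_0+\sum_{j\le p}\theta_jX_j(t)$, with uniformly bounded covariates and the smallest eigenvalue of $\Sigma_F$ bounded below. Then $\alpha=0$ and $K=O(p)$, so $p=o(n/\log^4n)$ suffices.

In the next three examples the censoring depends on $z=g(x)\in[0,1]^d$, with $g$ known and $d$ fixed. We suppose that the density of $g(X)$ and $\mathbb P(Y=1\mid g(X))$ are bounded below, and that $\lambda$ stays away from $0$ and $B$. Then $\Sigma_F$ dominates a multiple of the Lebesgue Gram matrix.

*Smooth hazards.* Let $\lambda$ be $\beta$-Hölder in $(t,z)$. Piecewise polynomials give $K=O(k)$ and $\alpha=O(k^{-\beta/(d+1)})$, so $\beta>(d+1)/2$ suffices.

*Additive hazards.* If $\lambda=\sum_jh_j(t,z_j)$ with $\beta$-Hölder components, the same argument shows that $\beta>1$ suffices for every $d$.

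*Cox hazards.* Let $\lambda=h(t)e^{b'z}$, with $b$ bounded and $h$ $\beta$-Hölder. Take products of piecewise polynomials on $r$ time intervals with polynomials of degree $\lceil\log n\rceil$ in each $z_j$. Then $K=O(r\log^{2d}n)$ and $\alpha=O(r^{-\beta}+n^{-1})$, so $\beta>1/2$ suffices.

Unlike the assumptions of Lopez (2009), these examples require regularity of the hazard in time.

### 3.2 The reduction to a known censoring law

**Theorem 3.1** *Under Assumptions 1 to 3, let $\Delta_n=\sqrt n\,\alpha+c_B/n$. There is a probability $\nu$ on $\mathbb R^k$ with the following properties.*

*(i) With $\lambda^*$ defined from $\tilde\theta$ by (2.2),*

$$\Big\|\mathcal L(\tilde\theta,O_1^*,\dots,O_m^*)-\nu(d\tilde\theta)\,P_{F,\lambda^*}^{\otimes m}\Big\|_{TV}\le\Delta_n .$$

*(ii) At each $(t,x)$, we have $\lambda_\theta\le\lambda^*\le\lambda_\theta+2\varepsilon$ with $\nu$-probability at least $1-2n^{-8}$.*

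*(iii) Each of the $m$ released records differs from the original with probability at most $2\varepsilon+\Delta_n$.*

We call $\nu(d\tilde\theta)P_{F,\lambda^*}^{\otimes m}$ the *reference law*. Under it, given $\lambda^*$, the records are i.i.d. and their true censoring hazard is $\lambda^*$. The theorem is proved in Section 3.4.

**Remark.** Almost no information on $F$ is lost. Take $\lambda=\lambda_\theta$. The likelihood ratio

$$\varrho=\frac{dP_{F,\lambda}}{dP_{F,\lambda^*}}=(\lambda_T/\lambda^*_T)^{1-\delta}e^{\Lambda^*_T-\Lambda_T}$$

does not involve $F$. Someone who knew $\lambda$ could keep each released record with probability $1\wedge e^{-2\varepsilon}\varrho$. The kept part of the law falls short of $e^{-2\varepsilon}P_{F,\lambda}$ by a mass of at most

$$P_{F,\lambda}(\delta=0,\ \lambda_T>\lambda^*_T)+E\int_0^1(\lambda_t^*-\lambda_t-2\varepsilon)_+dt .$$

By (ii), this has $\nu$-mean at most $c_Bn^{-8}$. The original experiment can thus be recovered with a fraction $1-O(\varepsilon)$ of its sample size.

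### 3.3 An estimator with a Gaussian law

**Theorem 3.2** *Suppose that Assumptions 1 to 3 hold with $\lambda=\lambda_\theta$. From $\lfloor\varepsilon n\rfloor$ records and independent randomization, one can compute $(\Gamma,\hat\theta)$ whose law is within $c_B/n$, in total variation, of a law under which*

$$\hat\theta\mid\Gamma\sim\mathcal N(\theta,\Gamma/2),\qquad 0\prec\Gamma\preceq c_B\frac{\log^3n}{\varepsilon n}\,\Sigma_F^{-1}.$$

The proof, in Section 6.1, uses no central limit theorem. It iterates the following lemma, whose bound does not involve the dimension.

Let $\varphi$ be the standard normal density. For $b\ge1$, define the probability density

$$q_b(u)=\varphi(u)\,\big\{1+\max(-1,\min(1,u/b))\big\}.$$

**Lemma 3.3** *Let $N,\sigma>0$. Let $U_1,U_2,\dots$ be i.i.d. in $\mathbb R^k$ with mean $\mu$ and $b^2|U_i|^2/N^2\le\sigma^2/2$. Independently, draw $R\sim\mathrm{Poisson}(N)$, i.i.d. variables $\zeta_i$ with density $q_b$, and $G\sim\mathcal N(0,I)$. Put*

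$$S=\frac{b^2}{N^2}\sum_{i\le R}U_iU_i',\qquad W=\frac bN\sum_{i\le R}\zeta_iU_i+(\sigma^2I-S)^{1/2}G,$$

*with $W=0$ if $\|S\|>\sigma^2$. Then*

$$\|\mathcal L(W)-\mathcal N(\mu,\sigma^2I)\|_{TV}\le\mathbb P(\|S\|>\sigma^2/2)+\exp(Ne^{-b^2/2})-1 .$$

**Proof.** Attach $U_1,\dots,U_R$ to the points $t_1<\dots<t_R$ of a Poisson process of rate $N$ on $[0,1]$. Let $S_t$ be the part of $S$ coming from the points $t_i\le t$. Let $\tau$ be the first time at which $\|S_t\|>\sigma^2/2$, with $\tau=1$ if there is none. The bound on $|U_i|$ gives $\|S_\tau\|\le\sigma^2$, so we may define

$$W^\circ=\frac bN\sum_{t_i\le\tau}\zeta_iU_i+(\sigma^2I-S_\tau)^{1/2}G+(1-\tau)\mu .$$

We have $W^\circ=W$ when $\|S\|\le\sigma^2/2$.

In the law of $W^\circ$, replace the density $q_b$ of each $\zeta_i$ by the signed density $\varphi(u)(1+u/b)$. The two are at $L^1$ distance at most $\kappa=e^{-b^2/2}$. Hence the signed measure $Q$ so obtained differs from $\mathcal L(W^\circ)$ in variation norm by at most

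$$E(1+\kappa)^R-1=e^{N\kappa}-1.$$

The signed density has Fourier transform $e^{-s^2/2}(1+\mathrm is/b)$. The terms involving $S_\tau$ therefore cancel, and the Fourier transform of $Q$ at $\xi$ is

$$e^{-\sigma^2|\xi|^2/2}\,E\mathcal M_\tau,\qquad \mathcal M_t=e^{\mathrm i(1-t)\xi'\mu}\prod_{t_i\le t}\Big(1+\frac{\mathrm i\,\xi'U_i}{N}\Big).$$

The product over a time interval of length $h$ is independent of the past and has mean $e^{\mathrm ih\xi'\mu}$. Thus $\mathcal M$ is a martingale on $[0,1]$, and $E\mathcal M_\tau=\mathcal M_0=e^{\mathrm i\xi'\mu}$. It follows that $Q=\mathcal N(\mu,\sigma^2I)$. ■

### 3.4 The feedback identity

**Lemma 3.4** *Fix $\Gamma\succ0$ and a bounded function $\lambda^*>0$. Apply Step 3 to one record of law $P_{F,\lambda_\theta}$, with an independent state $Z\sim\mathcal N(\theta,\Gamma)$. Then*

$$\big\|\mathcal L(O^*,Z^+)-P_{F,\lambda^*}\otimes\mathcal N(\theta,\Gamma)\big\|_{TV}\le\rho:=E\int_0^1(v_t'Z-\lambda_t^*)_+\,dt .$$

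*Moreover, $\mathbb P(O^*\ne O)\le E\int_0^1(\lambda^*_t-v_t'Z)_+\,dt$.*

**Proof.** Condition on $(X,Y)$, and let $\gamma$ be the density of $\mathcal N(\theta,\Gamma)$. Put $d_t(z)=(v_t'z-\lambda_t^*)_+$. Given $Z$, the variable $C\wedge C'$ has hazard $r_t(Z_t)$ on $[0,Y]$, where

$$r_t(z)=v_t'\theta+(\lambda_t^*-v_t'z)_+=\lambda_t^*-v_t'(z-\theta)+d_t(z)\ \ge0 .$$

Since $\frac d{dt}\log\gamma(Z_t)=v_t'(Z_t-\theta)$ almost everywhere, and $d_t\ge0$,

$$\gamma(Z)\exp\Big(-\int_0^tr_s(Z_s)ds\Big)\le e^{-\Lambda_t^*}\gamma(Z_t).$$

The map $Z\mapsto Z_t$ is a translation. Hence, for $t\le Y$,

$$\mathbb P(C\wedge C'>t,\ Z_t\in dz)\le e^{-\Lambda^*_t}\gamma(z)\,dz. \tag{3.1}$$

With $t=Y$, this bounds the part of the law on which $\delta^*=1$ by the corresponding part of the target law.

Now put $w_t=\Gamma v_t/\lambda_t^*$. By (3.1), on $\{\delta^*=0\}$ the pair $(T^*,Z_{T^*})$ has a density at most

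$$e^{-\Lambda_t^*}r_t(z)\gamma(z)=\lambda^*_te^{-\Lambda^*_t}(\gamma+w_t'\nabla\gamma)(z)+e^{-\Lambda^*_t}d_t(z)\gamma(z). \tag{3.2}$$

The update adds $\mathcal Ew_t$ to the state, and

$$\int_0^\infty e^{-u}(\gamma+w_t'\nabla\gamma)(z-uw_t)\,du=-\int_0^\infty\frac d{du}\big\{e^{-u}\gamma(z-uw_t)\big\}du=\gamma(z).$$

So the first term of (3.2) becomes $\lambda_t^*e^{-\Lambda_t^*}\gamma(z)$, which is the censored part of the target law. The second term keeps its mass.

After integration over $(X,Y)$, the law of $(O^*,Z^+)$ is at most the target law plus a positive measure of mass at most $\rho$. This proves the first claim. For the second, integrate the hazard of $C'$ against (3.1). ■

**Proof of Theorem 3.1.** Let $\Lambda_\theta$ be the integral of $\lambda_\theta$. The Hellinger affinity of $P_{F,\lambda}$ and $P_{F,\lambda_\theta}$ equals

$$1-\frac12E\int_0^Y(\sqrt\lambda-\sqrt{\lambda_\theta})^2e^{-(\Lambda+\Lambda_\theta)/2}dt\ \ge\ 1-\frac{\alpha^2}2 .$$

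The laws of the two $n$-samples are thus within $\sqrt n\,\alpha$ in total variation. At this cost we may assume that $\lambda=\lambda_\theta$. At a further cost $c_B/n$, we may assume that $(\Gamma,\hat\theta)$ has exactly the law described in Theorem 3.2.

Given $\Gamma$, the vectors $\tilde\theta$ and $Z$ are then independent with law $\mathcal N(\theta,\Gamma)$. Let $\nu$ be the law of $\tilde\theta$. By Assumptions 1 and 3,

$$v'\Gamma v\le s^2:=\frac{\varepsilon^2}{16\log n}$$

everywhere. Since $0\le\lambda_\theta\le B$,

$$|\lambda^*-\varepsilon-\lambda_\theta|\le|v'(\tilde\theta-\theta)|. \tag{3.3}$$

The Gaussian tail bound now gives (ii).

Condition on $(\Gamma,\tilde\theta)$. Each new record is independent of the past, and Markov kernels contract total variation. By Lemma 3.4 and induction, the joint law of the first $i$ released records and of the current state is within $i\rho$ of $P_{F,\lambda^*}^{\otimes i}\otimes\mathcal N(\theta,\Gamma)$. By (3.3),

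$$(v'Z-\lambda^*)_+\le(|v'(Z-\theta)|-\varepsilon/2)_++(|v'(\tilde\theta-\theta)|-\varepsilon/2)_+ .$$

Hence $E\rho\le2se^{-\varepsilon^2/(8s^2)}\le n^{-2}$, which proves (i).

Finally, (3.3) gives $E(\lambda^*-v'Z)_+\le\varepsilon+2s\le2\varepsilon$. Together with the last claim of Lemma 3.4, this proves (iii). ■

### 3.5 Uniform central limit theorem

The ideal estimator (2.10) of Lopez (2009) cannot be computed from the original data. It can be computed from the released data:

$$\int\phi\,d\hat F=\frac1m\sum_{i=1}^m\delta_i^*\,e^{\Lambda^*(T_i^*,X_i)}\phi(X_i,T_i^*). \tag{3.4}$$

Under the reference law, given $\lambda^*$, this is an unbiased i.i.d. average, with no remainder.

**Corollary 3.5** *Fix $F$, $\lambda$ and $B$. Suppose that Assumptions 1 to 3 hold for a sequence of working models with $\varepsilon\to0$ and $\sqrt n\,\alpha\to0$. Let $\mathcal F$ be a pointwise measurable $F$-Donsker class with $\sup_{\phi\in\mathcal F}|\int\phi\,dF|<\infty$. Then $\sqrt n(\hat F-F)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight centered Gaussian process with covariance*

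$$\int\phi\psi\,e^{\Lambda(y,x)}\,dF(x,y)-\int\phi\,dF\int\psi\,dF .$$

**Proof.** By Theorem 3.1 we may work under the reference law. Given $\lambda^*$, the terms of (3.4) can be written as $\omega_i\phi(X_i,Y_i)$, where the $(X_i,Y_i)$ are i.i.d. with law $F$ and

$$0\le\omega_i\le e^{B+1},\qquad E[\omega_i\mid X_i,Y_i]=1,\qquad E[\omega_i^2\mid X_i,Y_i]=e^{\Lambda^*(Y_i,X_i)}.$$

By Theorem 3.1(ii) and Assumption 2, $E|\Lambda^*(Y,X)-\Lambda(Y,X)|\to0$. The conditional covariances therefore converge in probability. Since the weights are bounded and $m/n\to1$, Lindeberg's theorem gives the finite-dimensional limits.

Let $\mathcal F_r$ be the set of differences of elements of $\mathcal F$ with $L^2(F)$ norm less than $r$, and let $s_i$ be independent random signs. Symmetrization and the contraction principle give

$$E\sup_{\phi\in\mathcal F_r}\Big|\sqrt m\int\phi\,d(\hat F-F)\Big|\le2e^{B+1}E\sup_{\phi\in\mathcal F_r}\Big|\frac1{\sqrt m}\sum_is_i\phi(X_i,Y_i)\Big| .$$

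As $\mathcal F$ is Donsker with bounded means, it is totally bounded in $L^2(F)$, and the right side tends to $0$ as $n\to\infty$ and then $r\to0$ (van der Vaart and Wellner, 1996, Section 2.3). This proves tightness. ■

No differentiability of the functions $\phi$ is needed, nor any condition on their products with the censoring class. The covariance is that of known weights, so (3.4) itself is in general not efficient.

### 3.6 Optimality of the conditions

Lopez (2009) singles out the case where the censoring depends on one known coordinate of $X$. Suppose instead that this coordinate is unknown. Let $\mathcal P(p,\bar a)$ be the set of pairs $(F,\lambda)$ such that $X$ is uniform on $\{-1,1\}^p$, $Y\in[1/2,1]$, and

$$\lambda(t,x)=1-ax_j\quad\text{for some } j\le p\text{ and }0\le a\le\bar a .$$

**Theorem 3.6** *Let $c>0$ and $m\ge cn$. Suppose that $p/n\to\infty$, $\bar a\le1/2$ and $\sqrt n\,\bar a\to\infty$. Then*

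$$\inf_{\mathcal K}\ \sup_{(F,\lambda)\in\mathcal P(p,\bar a)}\big\|P_{F,\lambda}^{\otimes n}\mathcal K-F^{\otimes m}\big\|_{TV}\to1,$$

*where the infimum is over all Markov kernels.*

The proof is in Section 6.2. A sample of size proportional to $n$ with a known bounded hazard yields a complete sample of size proportional to $n$ (see Proposition 4.1). So no procedure achieves the reduction uniformly over $\mathcal P(p,\bar a)$. This has three consequences.

1. With $v=(1,x')'$, we have $\alpha=0$ and $K\le2(p+1)$. The reduction is therefore possible for $p=o(n/\log^4n)$ and impossible for $p/n\to\infty$.
2. With $v=1$, we have $K\le2$ and $\alpha\le\bar a$. The condition $\sqrt n\,\alpha\to0$ cannot be relaxed to let $\sqrt n\,\alpha$ diverge, however slowly.
3. The model has uniform metric entropy of order at most $\log(p/r)$ at scale $r$. A bound on entropy alone therefore cannot replace Assumptions 1 to 3.

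## 4 Applications

### 4.1 Regression analysis with complete observations

Keep the pair $(X_i,T_i^*)$ with probability $\delta_i^*\exp\{\Lambda^*(T_i^*,X_i)-B-\varepsilon\}$, independently for each $i$.

**Proposition 4.1** *Under Assumptions 1 to 3, the list of kept pairs is within $\Delta_n$, in total variation, of an i.i.d. sample from $F$ whose size is an independent $\mathrm{Binomial}(m,e^{-B-\varepsilon})$ variable.*

**Proof.** The probabilities are at most one because $\Lambda^*\le B+\varepsilon$. Under the reference law, given $\lambda^*$, a record is kept and falls in $(dx,dy)$ with probability

$$e^{-\Lambda^*(y,x)}\,e^{\Lambda^*(y,x)-B-\varepsilon}\,F(dx,dy)=e^{-B-\varepsilon}F(dx,dy).$$

The records are independent, and Theorem 3.1 gives the result. ■

Any regression method for uncensored data can be run on these pairs. Any probability bound known for it holds at this sample size, with an additional error $\Delta_n$. This applies to oracle inequalities, to the level of permutation tests, and to the coverage of conformal prediction sets.

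### 4.2 Density estimation

Suppose that $Y$ has a bounded density $f$ on $(0,1)$. Let $\tilde K$ be a bounded kernel supported on $[-1,1]$. For $h<\min(y,1-y)$, put

$$\hat f_h(y)=\frac1h\int\tilde K\Big(\frac{y'-y}h\Big)d\hat F(x,y').$$

Under the reference law, $\hat f_h(y)$ has exactly the mean of the uncensored kernel estimator. Its variance is at most $e^{B+1}\|f\|_\infty\|\tilde K\|_2^2/(mh)$.

If $\Delta_n\to0$ and $f$ is $s$-Hölder, a kernel of suitable order therefore gives the usual rate $O_P(n^{-s/(2s+1)})$. The reference law does not depend on $y$ or $h$, so data-driven bandwidths can also be analyzed under it.

## 5 Conclusion

For bounded hazards close to a linear space of maximal leverage $o(n/\log^4n)$, an unknown censoring law can be exchanged for a known one at the price of a vanishing fraction of the data. The exchange can fail once the dimension is of larger order than $n$.

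We have not optimized the constants, and the logarithmic gap between the two results remains open. The approximation requirement also leaves out nonlinear models with nearly $n$ parameters, and hazards with no regularity in time.

## 6 Technicalities

### 6.1 Proof of Theorem 3.2

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Let $A$ be a sum of independent positive semidefinite $k\times k$ matrices of norm at most $r$, with $\mu_-I\preceq EA\preceq\mu_+I$. Then, for $0<u\le1$,

$$\mathbb P\big(A\not\preceq(1+u)\mu_+I\big)\le ke^{-u^2\mu_+/(3r)},\qquad \mathbb P\big(A\not\succeq(1-u)\mu_-I\big)\le ke^{-u^2\mu_-/(2r)}. \tag{6.1}$$

Set $K_1=\frac54e^BK$ and

$$J=\lceil\log_2n\rceil,\qquad N=\Big\lfloor\frac{\varepsilon n}{5J}\Big\rfloor,\qquad b^2=6\log n,\qquad \sigma^2=\frac{104B^2b^2}N,\qquad \eta=2J\sigma^2 .$$

We have $1/n\le\sigma^2\le\eta\le c_B\log^3n/(\varepsilon n)$. By taking $c_0$ small, we can make $K_1\log n/N$ and $K_1\eta\log n$ smaller than any given constant depending on $B$. The construction uses one block of $N$ records and $2J$ blocks of $2N$ records, which is at most $\varepsilon n$ records in all.

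**Normalization.** Let $\Sigma=E\int_0^Tv_tv_t'dt$, so that $\Sigma\succeq e^{-B}\Sigma_F$. Let $\hat\Sigma$ be its empirical version on the first block. If $\hat\Sigma$ is singular, return $(\Gamma,\hat\theta)=(I,0)$. By (6.1), with probability at least $1-1/n$,

$$\tfrac45\Sigma\preceq\hat\Sigma\preceq\tfrac65\Sigma .$$

Condition on a first block for which this holds, and set $\Gamma=2\eta\hat\Sigma^{-1}$. This matrix satisfies the stated bound.

Replace $v$ by $\hat\Sigma^{-1/2}v$ and $\theta$ by $\hat\Sigma^{1/2}\theta$, and redefine $\Sigma$ accordingly. With $D=I-\Sigma$, we now have

$$\|D\|\le\tfrac14,\qquad|v|^2\le K_1,\qquad|\theta|\le2B,$$

the last bound because $\theta'\Sigma\theta\le B^2$. It remains to produce a vector whose law is within $c_B/n$ of $\mathcal N(\theta,\eta I)$. Multiplying it by $\hat\Sigma^{-1/2}$ gives $\hat\theta$.

**The recursion.** Define real numbers $a_i$ by the power series

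$$q(u)=\sum_{i\ge0}a_iu^i=\Big(\eta-\sigma^2\sum_{i<J}u^{2i}\Big)^{1/2}. \tag{6.2}$$

The coefficients of $(\sigma^2/\eta)\sum_{i<J}u^{2i}$ sum to $1/2$. The binomial series therefore gives $\sum_i|a_i|\le2\sqrt\eta$.

For a record and a vector $z$, put

$$U(z)=(1-\delta)v_T-\int_0^Tv_tv_t'z\,dt,\qquad H(z)=\Big(\int_0^T(v_t'z)^2dt\Big)^{1/2}.$$

By (2.1), $EU(z)=\Sigma(\theta-z)$. Let $M_j=\max(1,2^{J-j})$ and

$$U^{(j)}(z)=U(z)\,\mathbf 1_{H(z)\le B+M_j}.$$

Draw one vector $G_0\sim\mathcal N(0,I)$ and start from $z_0=0$. For $j=0,\dots,2J-1$, compute the vectors $U^{(j)}(z_j)$ on a new block. Let $W_j$ be the output of Lemma 3.3 for these vectors, with $\sigma M_j$ in place of $\sigma$, and with $W_j=0$ if $R>2N$. Put

$$z_{j+1}=z_j+W_j+a_{2J-1-j}G_0 .$$

The output is $z_{2J}$. The same $G_0$ is used at every step, and its role is to cancel the dependence of the final covariance on the unknown matrix $\Sigma$.

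We compare this with the *Gaussian recursion*, in which $W_j$ has conditional law $\mathcal N(\Sigma(\theta-z_j),\sigma^2M_j^2I)$. There, $e_j=z_j-\theta$ satisfies

$$e_{j+1}=De_j+\sigma M_j\xi_j+a_{2J-1-j}G_0, \tag{6.3}$$

with independent standard Gaussian vectors $\xi_j$.

**The law of the Gaussian recursion.** The vector $e_{2J}$ is Gaussian, with mean $-D^{2J}\theta$ and covariance

$$\sigma^2\sum_{i<J}D^{2i}+\Big(\sum_{i<2J}a_iD^i\Big)^2+\sigma^2\sum_{J\le i<2J}4^{i+1-J}D^{2i}.$$

By (6.2), the first term plus $q(D)^2$ equals $\eta I$. The second term differs from $q(D)^2$ by at most $8\eta16^{-J}$ in norm. The third has norm at most $6\sigma^216^{-J}$.

So the covariance is within $11\eta n^{-4}$ of $\eta I$, and the mean has norm at most $2Bn^{-4}$. Since $k\le n$ and $\eta\ge1/n$, Pinsker's inequality shows that the law of $z_{2J}$ is within $c_B/n$ of $\mathcal N(\theta,\eta I)$.

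**Comparison of the two recursions.** By telescoping, the distance between the final laws is at most the sum over $j$ of the expected distances between the two conditional laws of $W_j$. The expectations are taken with $z_j$ following the Gaussian recursion. It is enough to bound each term by $c_Bn^{-2}$.

Fix $z$. We have $|U(z)|\le\sqrt{K_1}(1+H(z))$, so $|U^{(j)}(z)|^2\le9B^2M_j^2K_1$. The boundedness condition of Lemma 3.3 therefore holds. For a unit vector $w$, the Cauchy–Schwarz inequality gives

$$E(w'U^{(j)}(z))^2\le\{2B+2(B+M_j)^2\}\,w'\Sigma w\le13B^2M_j^2 .$$

By (6.1), the sum of $U^{(j)}(z)U^{(j)}(z)'$ over the $2N$ records has norm at most $52B^2M_j^2N$, except with probability at most $n^{-2}$. If this bound holds and $R\le2N$, then $\|S\|\le\sigma^2M_j^2/2$. Also, $\mathbb P(R>2N)\le e^{-N/3}$ and $Ne^{-b^2/2}\le n^{-2}$. By Lemma 3.3, given $z_j=z$, the law of $W_j$ is within $c_Bn^{-2}$ of

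$$\mathcal N(EU^{(j)}(z),\sigma^2M_j^2I).$$

It remains to remove the truncation from the mean. The expected cost in total variation is at most

$$\frac1{\sigma M_j}E\big[\,|U(z_j)|\,\mathbf 1_{H(z_j)>B+M_j}\big], \tag{6.4}$$

where the record is independent of $z_j$. By (6.3), at each $(t,x)$ the variable $v'e_j$ is Gaussian. Its mean is at most $2B\sqrt{K_1}\,4^{-j}\le M_j/2$ in absolute value. Since $M_i\le2^{j-i}M_j$ for $i<j$, its standard deviation is at most

$$\sqrt{K_1}\Big(\sigma\sum_{i<j}4^{-(j-1-i)}M_i+2\sqrt\eta\Big)\le6\sqrt{K_1\eta}\,M_j .$$

As $H(\theta)\le B$, we have $H(z_j)\le B+M_j/2+H(e_j-Ee_j)$. By Minkowski's inequality, for $r\ge2$,

$$\{EH(e_j-Ee_j)^r\}^{1/r}\le6\sqrt{rK_1\eta}\,M_j .$$

Taking $r=2$ gives $E|U(z_j)|^2\le c_BK_1M_j^2$. Taking $r=20\log n$ and using Markov's inequality gives

$$\mathbb P(H(z_j)>B+M_j)\le(12\sqrt{rK_1\eta})^r\le n^{-20}.$$

By the Cauchy–Schwarz inequality, (6.4) is at most $c_B\sqrt{K_1}\,\sigma^{-1}n^{-10}\le c_Bn^{-9}$. This completes the proof. ■

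### 6.2 Proof of Theorem 3.6

By discarding outputs, we may assume that $c\le1$ and $m=\lceil cn\rceil$. Put $L_0=(p/n)^{1/4}$. Choose $a\le\bar a$ with $a\to0$, and with $na^2\to\infty$ so slowly that $e^{4na^2}/L_0\to0$. Let $y_0=1-n^{-2}$ and $\ell=\lceil\log n\rceil$. Note that $\ell=o(am)$.

**The prior.** Draw $j^*$ uniformly from $\{1,\dots,p\}$. Draw independent values $y(x)$, uniform on $\{y_0,1\}$, for $x\in\{-1,1\}^p$. Set $Y=y(X)$ and $\lambda(t,x)=1-ax_{j^*}$.

Switching off the censoring after $y_0$ changes the law of the data by at most $2/n$, and we do so. The data then consist of the $n\times p$ matrix $(X_{ij})$, the times $C_i\wedge y_0$, and the values $y(X_i)$ for $i$ in the set $\mathcal U$ of uncensored records. The rows $X_i$ are distinct, except with probability at most $n^22^{-p}$.

**The test.** Say that a list $(X^\circ_l,Y^\circ_l)_{l\le m}$ *passes* if the $X_l^\circ$ are distinct, $Y_l^\circ=y(X_l^\circ)$ for all $l$, and

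$$\sum_{l\le m}X^\circ_{lj^*}\le am/4 .$$

By Hoeffding's inequality, a sample from $F^{\otimes m}$ passes with probability at least $1-n^22^{-p}-e^{-a^2m/32}$, which tends to one. We show that, on average over the prior, the output of any kernel passes with probability $o(1)$.

Let $A$ be the set of $i\in\mathcal U$ such that $X_i$ appears in the output. Given the data and the output, the values of $y$ outside $\{X_i:i\in\mathcal U\}$ are still independent and uniform. So the probability of passing with $|A|<m-\ell$ is at most $2^{-\ell}$.

Otherwise, if the rows are distinct, passing implies that $m-\ell\le|A|\le m$ and that the column $X_{\cdot j^*}$ belongs to

$$\mathcal H_A=\Big\{u\in\{-1,1\}^n:\sum_{i\in A}u_i\le am/4+\ell\Big\}.$$

**No choice of $A$ removes the bias.** Condition on the function $y$, on the times $C_i\wedge y_0$ and on the randomization of the kernel. These are jointly independent of $j^*$, and $A$ becomes a function of the matrix $(X_{ij})$. Given $j^*=j$, this matrix has density $L(X_{\cdot j})$ with respect to the uniform law, where

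$$L(u)=\prod_{i\le n}(1+b_iu_i),\qquad b_i=\begin{cases}\tanh(ay_0),&i\in\mathcal U,\\ \tanh(aC_i-\operatorname{artanh}a),&i\notin\mathcal U.\end{cases}$$

Let $E_0$ denote expectation under the uniform law, and let $Q$ be the law on $\{-1,1\}^n$ with density $L$. Since $|b_i|\le2a$, we have $E_0L^2\le e^{4na^2}$.

Let $\mathcal A$ be the family of sets $A\subset\mathcal U$ with $m-\ell\le|A|\le m$. We may assume that it is not empty. For large $n$ and $A\in\mathcal A$, the $Q$-mean of $\sum_{i\in A}u_i$ is at least $am/2+\ell$. Hence $Q(\mathcal H_A)\le e^{-a^2m/32}$.

The conditional probability that $A\in\mathcal A$ and $X_{\cdot j^*}\in\mathcal H_A$ is at most

$$E_0\max_{A\in\mathcal A}\frac1p\sum_{j\le p}L(X_{\cdot j})\,\mathbf 1_{X_{\cdot j}\in\mathcal H_A}.$$

The terms with $L>L_0$ contribute at most $E_0L^2/L_0$. After their removal, each average involves $p$ independent variables in $[0,L_0]$, and there are at most $2^n$ averages. By Hoeffding's lemma, the expected maximum of the centered averages is at most $L_0\sqrt{n/p}$. The last display is therefore bounded by

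$$\frac{e^{4na^2}}{L_0}+e^{-a^2m/32}+\Big(\frac np\Big)^{1/4}.$$

This tends to zero and does not depend on the kernel, which proves the theorem. ■
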